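\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{translation}{Translation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ADF}{\mathit{DF}}
\newcommand{\vin}{\mathit{in}}
\newcommand{\vout}{\mathit{out}}
\newcommand{\Dfd}{\mathrm{Def}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\spt}{\mathit{sup}}

\begin{document}

\title{Exact Translations into Abstract Dialectical Frameworks\\ without Strong Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abstract dialectical frameworks (ADFs) offer a common language for the generalizations of Dung's framework. Polberg showed that frameworks with necessities (AFNs) and extended frameworks with collective defense attacks (EAFCs) can be rewritten as bipolar ADFs with the same extensions under six extension--based semantics. However, her theorems assume that the source is strongly consistent. We remove this assumption for finite frameworks, and determine how many auxiliary arguments are needed in the worst case if all six families of extensions are to remain unchanged. For AFNs none is needed, and the acceptance conditions are formulas of polynomial size. If the ADF has to be bipolar, one auxiliary argument is necessary and sufficient. For EAFCs one is necessary and sufficient, while a bipolar ADF need not exist at all. The two translations with a single auxiliary argument use circuits of polynomial size. With one auxiliary argument for each original one, formulas of linear size suffice.
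\end{abstract}

\section{Introduction}

Dung's framework \cite{dung} has been extended with many new relations between arguments. Two examples are the defense attacks of EAFCs \cite{modgil} and the necessary support of AFNs \cite{nouioua}. Abstract dialectical frameworks \cite{adf} replace all such relations with acceptance conditions, so it is natural to ask whether they subsume the specialized structures.

Polberg \cite{polberg16} gave a positive answer for \emph{strongly consistent} EAFCs and AFNs, in which no attacker of an argument also acts in its favor. Her translations are exact: a single ADF reproduces the extensions of the source under six semantics. Without strong consistency these translations fail. The known remedy is to repair the source first, using a number of new arguments that grows with the framework \cite{polberg16,thesis}.

In this paper we show that such a repair is unnecessary. Every finite AFN has an exact translation on its own set of arguments, with formulas of polynomial size. Every finite EAFC has one with a single auxiliary argument, with circuits of polynomial size, and this argument cannot always be avoided. We also settle the price of bipolarity. For AFNs it is exactly one auxiliary argument in the worst case, again with circuits. For EAFCs bipolarity cannot be achieved in general, and keeping only the stable extensions can already require exponentially many arguments.

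Sec.~\ref{sec:frams} and \ref{sec:adf} recall the frameworks and isolate the difference between them that has to be overcome. Sec.~\ref{sec:trans} contains the translations and the matching lower bounds. Related work is discussed in Sec.~\ref{sec:concl}, and the proofs are in the appendix.

\section{Argumentation Frameworks}
\label{sec:frams}

All structures are finite, and all semantics are those of \cite{polberg16}. We write $R(a)$ for the set of attackers of $a$, and $[X,Y]$ for $\{Z \mid X\subseteq Z\subseteq Y\}$. The size $\|F\|$ of a framework $F$ is the number of its arguments plus the total length of its relations.

Each of the two formalisms below has its own \emph{basic} sets, discarded sets and defense. A basic set is \textbf{admissible} if it defends its members, and \textbf{stable} if its discarded set is its complement. An admissible set is \textbf{complete} if it contains all arguments it defends, and \textbf{preferred} if it is $\subseteq$--maximal among the admissible sets.

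\subsection{Extended Argumentation Framework with Collective Attacks}

\begin{definition}
An \textbf{EAFC} is a tuple $(A,R,D)$ with attacks $R\subseteq A\times A$ and defense attacks $D\subseteq(2^A\setminus\{\emptyset\})\times R$. Let $X\subseteq A$.
\begin{itemize}
\item $a$ \textbf{defeats}$_X$ $b$ if $(a,b)\in R$ and no $B\subseteq X$ has $(B,(a,b))\in D$.\footnote{The definition in \cite{polberg16} prints $A$ in place of $X$ here. Its examples and proofs use $X$.}
\item $X$ is \textbf{conflict--free}, or \textbf{basic}, if no member of $X$ defeats$_X$ a member of $X$.
\item A \textbf{reinstatement set} on $X$ is a set $T$ of pairs $(x,y)$, where $x\in X$ defeats$_X$ $y$, such that whenever $(x,y)\in T$ and $(B,(x,y))\in D$, some $(x',y')\in T$ has $y'\in B$.
\item The \textbf{discarded set} $X^+$ consists of all $y$ such that some $(x,y)$ lies in a reinstatement set on $X$.
\item $X$ \textbf{defends} $a$ if every argument that defeats$_X$ $a$ is in $X^+$.
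\end{itemize}
The \textbf{grounded} extension is $\bigcup_i G_i$, where $G_0=\emptyset$ and $G_{i+1}$ is the set of arguments defended by $G_i$.
\end{definition}

\begin{example}[\cite{polberg16}]
\label{ex:eafc}
In $(\{a,b\},\{(a,b)\},\{(\{a\},(a,b))\})$, the argument $a$ overrides its own attack. All four sets are conflict--free, and all but $\{b\}$ are admissible.
\end{example}

\subsection{Argumentation Framework with Necessities}

\begin{definition}
An \textbf{AFN} is a tuple $(A,R,N)$ with attacks $R\subseteq A\times A$ and necessities $N\subseteq(2^A\setminus\{\emptyset\})\times A$. Let $X\subseteq A$.
\begin{itemize}
\item $a$ is \textbf{powerful} in $X$ if there are $a_0,\dots,a_k=a$ in $X$ such that, for all $i$, every $B$ with $BNa_i$ meets $\{a_0,\dots,a_{i-1}\}$.
\item $X$ is \textbf{coherent} if all its members are powerful in $X$. It is \textbf{strongly coherent}, or \textbf{basic}, if moreover $R\cap(X\times X)=\emptyset$.
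\item The \textbf{discarded set} $X^{att}$ consists of all $a$ such that every coherent set containing $a$ has a member attacked by a member of $X$.
\item $X$ \textbf{defends} $a$ if $X\cup\{a\}$ is coherent and $R(a)\subseteq X^{att}$.
\end{itemize}
The \textbf{grounded} extension is the least complete one.
\end{definition}

\begin{example}[\cite{polberg16}]
\label{ex:afn}
In $(\{a,b,c\},\{(b,a),(a,c)\},\{(\{b\},a)\})$, the argument $b$ both attacks and supports $a$. Thus $a$ is never accepted, but $c$ still needs a defense against it. The admissible sets are $\emptyset$, $\{b\}$ and $\{b,c\}$.
\end{example}

\section{Abstract Dialectical Frameworks}
\label{sec:adf}

We treat acceptance conditions as functions of all arguments, so links need not be listed.

\begin{definition}
An \textbf{ADF} is a pair $\ADF=(S,C)$ with a condition $C_s:2^S\to\{\vin,\vout\}$ for each $s\in S$. A link $(r,s)$ is \textbf{supporting} if $C_s(Z)=\vin$ always implies $C_s(Z\cup\{r\})=\vin$, and \textbf{attacking} if the converse implication always holds. In a \textbf{bipolar} ADF (BADF), every link is supporting or attacking.
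\end{definition}

We write a partial interpretation as the pair $(P,Q)$ of its true and its false arguments. An argument $s$ is \textbf{decisively in} w.r.t.\ $(P,Q)$ if $C_s$ is $\vin$ on all of $[P,S\setminus Q]$. Interpretations are compared by componentwise inclusion.

\begin{definition}
A \textbf{partially acyclic evaluation} consists of a set $K\subseteq S$, a sequence $a_0,\dots,a_k$ of distinct arguments outside $K$, and, for each of these arguments $x$, a minimal interpretation $(P_x,Q_x)$ making $x$ decisively in. We require
\[
K=\bigcup_{x\in K}P_x \qquad\text{and}\qquad P_{a_i}\subseteq K\cup\{a_0,\dots,a_{i-1}\}.
\]
It is an evaluation \textbf{for} $a_k$ or, if the sequence is empty, for every member of $K$. Its \textbf{blocking set} is the union of all $Q_x$. It is \textbf{acyclic} if $K=\emptyset$.

For $X\subseteq S$, the set $X^{p+}$ consists of the arguments that have no evaluation with $K\subseteq X$ and a blocking set disjoint from $X$. The set $X^{a+}$ is defined likewise, with $K=\emptyset$.
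\end{definition}

\begin{definition}
A set $X\subseteq S$ is \textbf{conflict--free} if $C_x(X)=\vin$ for all $x\in X$. It is \textbf{pd--acyclic conflict--free} if each of its members has an acyclic evaluation whose sequence lies in $X$ and whose blocking set is disjoint from $X$.

A conflict--free $X$ is \textbf{ca$_2$--admissible} if its members are decisively in w.r.t.\ $(X,X^{p+}\setminus X)$. It is \textbf{ca$_2$--complete} if, in addition, no other argument is. The \textbf{aa--admissible} and \textbf{aa--complete} sets are defined in the same way from pd--acyclic conflict--free sets and $X^{a+}$.\footnote{More demanding variants of aa--admissibility exist, cf.\ \cite{polberg14,thesis}. Our statements refer to the present one, which is that of \cite{polberg16}.} In both families, the \textbf{preferred} sets are the maximal admissible ones.

A \textbf{model} is a conflict--free $X$ with $C_s(X)=\vout$ for all $s\notin X$. A \textbf{stable} extension is a pd--acyclic conflict--free $X$ with $X^{a+}=S\setminus X$. The \textbf{acyclic grounded} extension is the least aa--complete one.
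\end{definition}

Evaluations can be replaced by a closure operation. Let $U(X)$ be the least $Y\supseteq X$ that contains every $s$ with $C_s(Z)=\vin$ for some $Z\in[X,Y]$. Put
\[
\Dec(X)=\{s\in S\mid C_s(Z)=\vin\text{ for all }Z\in[X,U(X)]\}.
\]
Note that $\Dec(X)\subseteq U(X)$. An \emph{acyclic ordering} of $X$ is a list $x_1,\dots,x_m$ of its members such that each $C_{x_i}$ is $\vin$ on $[\{x_1,\dots,x_{i-1}\},X]$.

\begin{lemma}
\label{lem:range}
Let $(S,C)$ be an ADF and $X\subseteq S$.
\begin{enumerate}
\item $X$ is pd--acyclic conflict--free iff it has an acyclic ordering.
\item If $X$ is conflict--free, then $X^{p+}=S\setminus U(X)$. If $X$ is pd--acyclic conflict--free, then also $X^{a+}=S\setminus U(X)$.
\end{enumerate}
\end{lemma}

Hence, for a set that is conflict--free in the relevant sense, admissibility means $X\subseteq\Dec(X)$ and completeness means $X=\Dec(X)$.

\subsection{Conceptual Differences and Strong Consistency}

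EAFCs and AFNs admit a similar description, but with conditions that depend on two sets. The set $P$ holds the arguments that may help $a$, and $Q$ holds those that may harm it. For an EAFC, let
\[
\varphi_a(P,Q)\;=\;\bigwedge_{b\in R(a)}\Big(b\notin Q\ \lor\bigvee_{(B,(b,a))\in D}B\subseteq P\Big).
\]
For an AFN, let
\[
\spt_a(P)=\bigwedge_{BNa}\ \bigvee_{b\in B\setminus\{a\}}b\in P,
\qquad
\varphi_a(P,Q)=\spt_a(P)\land\bigwedge_{b\in R(a)}b\notin Q .
\]
In both cases $\varphi_a(P,Q)$ stays true when $P$ grows or $Q$ shrinks. We refer to this as \emph{monotonicity}. For any $X\subseteq A$, let $\Gamma(X)$ be the least $Y\supseteq X$ that contains every $a$ with $\varphi_a(Y,X)$. Put
\[
\Dfd(X)=\{a\in A\mid\varphi_a(X,\Gamma(X))\}.
\]
By monotonicity, for all $P,Q\in[X,\Gamma(X)]$,
\begin{equation}
\label{eq:mono}
a\in\Dfd(X)\ \Longrightarrow\ \varphi_a(P,Q)\ \Longrightarrow\ a\in\Gamma(X).
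\end{equation}
In an AFN, a \emph{support ordering} of $X$ is a list $x_1,\dots,x_m$ of its members with $\spt_{x_i}(\{x_1,\dots,x_{i-1}\})$ for all $i$.

\begin{lemma}
\label{lem:source}
In an EAFC, $X$ is conflict--free iff $\varphi_a(X,X)$ holds for all $a\in X$. In an AFN, $X$ is coherent iff it has a support ordering. In both, a basic set $X$ discards exactly $A\setminus\Gamma(X)$ and defends exactly $\Dfd(X)$.
\end{lemma}

An argument $a$ is \textbf{strongly consistent} if none of its attackers lies in a set $B$ with $BNa$ or, respectively, with $(B,(b,a))\in D$ for some $b$. A framework is strongly consistent if all of its arguments are.

Polberg's translations let $C_a(Z)=\vin$ iff $\varphi_a(Z,Z)$, except that she does not delete $a$ from its own supporting sets. For a strongly consistent $a$, the two places of $\varphi_a$ depend on disjoint sets of arguments, and one set $Z$ can represent any pair $(P,Q)$. In general it cannot. In Example~\ref{ex:afn} we obtain $C_a=b\land\neg b$, so that $a$ is always discarded and $\{c\}$ becomes admissible. Our translations are different ways of recovering the second set.

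\section{Translations}
\label{sec:trans}

\begin{definition}
An ADF $(S,C)$ with $S\supseteq A$ is \textbf{exact} for an EAFC or AFN with arguments $A$ if, in each row of the relevant half of the table, the two families of sets are equal. Here $\sigma$ ranges over admissible, complete and preferred.
\begin{center}\small
\begin{tabular}{ll|ll}
EAFC & ADF & AFN & ADF\\ \hline
conflict--free & conflict--free & strongly coherent & pd--acyclic conflict--free\\
$\sigma$ & ca$_2$--$\sigma$ & $\sigma$ & aa--$\sigma$\\
stable & model & stable & stable\\
grounded & acyclic grounded & grounded & acyclic grounded
\end{tabular}
\end{center}
The members of $S\setminus A$ are called \textbf{auxiliary}.
\end{definition}

As in \cite{dvorak}, exactness allows no projection, so auxiliary arguments occur in no extension. In these terms, the theorems of \cite{polberg16} say that every strongly consistent EAFC or AFN has an exact BADF without auxiliary arguments. Our main result treats all frameworks.

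\begin{theorem}
\label{thm:main}
The least number of auxiliary arguments that suffices for an exact translation of every finite framework of a given type is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & into ADFs & into BADFs\\ \hline
AFNs & $0$ & $1$\\
EAFCs & $1$ & no exact translation exists
\end{tabular}
\end{center}
The three translations are computable in polynomial time. The conditions are formulas for the entry $0$ and Boolean circuits for the entries $1$.
\end{theorem}

This combines Theorems \ref{thm:eafc}--\ref{thm:afnlow} below.

\subsection{Translating EAFCs into ADFs}

We add an argument $z$ that is never accepted and is discarded only by stable extensions. While $z$ is undecided, decisiveness has to be checked for both of its values. One value tests conflict--freeness and the other tests defense.

\begin{translation}
\label{tr:eafc}
Let $F=(A,R,D)$ be an EAFC. Its ADF has the arguments $A\cup\{z\}$, where $z$ is new. Writing $W=Z\cap A$:
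\begin{itemize}
\item for $a\in A$ and $z\notin Z$, $C_a(Z)=\vin$ iff $\varphi_a(W,W)$;
\item for $a\in A$ and $z\in Z$, $C_a(Z)=\vin$ iff $\varphi_a(W,\Gamma(W))$;
\item $C_z(Z)=\vin$ iff $z\notin Z$ and $\Gamma(W)\neq W$.
\end{itemize}
\end{translation}

\begin{theorem}
\label{thm:eafc}
Translation~\ref{tr:eafc} is exact for every EAFC $F$. Its conditions have circuits of size $O(|A|\cdot\|F\|)$.
\end{theorem}

\begin{example}
For Example~\ref{ex:eafc} we get $C_a=\top$, $C_b=\neg z\lor a$ and $C_z=\neg z\land(\neg a\lor\neg b)$. The set $\{b\}$ is conflict--free but discards nothing, and so it is not ca$_2$--admissible.
\end{example}

Neither the auxiliary argument nor the loss of bipolarity can be avoided.

\begin{theorem}
\label{thm:eafclow}
\begin{enumerate}
\item The EAFC of Example~\ref{ex:eafc} has no exact ADF without auxiliary arguments.
\item There is an EAFC with four arguments whose conflict--free sets are not those of any BADF, regardless of the number of auxiliary arguments.
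\item For every $k\geq1$ there is an EAFC with $2k+2$ arguments and of size $O(k)$ such that any BADF on a superset of its arguments, whose models are exactly its stable extensions, has at least $2^{k-1}$ arguments.
\end{enumerate}
\end{theorem}

\subsection{Translating AFNs into ADFs}

For AFNs we use the fact that $C_a(Z)$ may be chosen differently for $a\in Z$ and for $a\notin Z$. The first case decides whether $a$ can be accepted. The second can keep $a$ from being discarded too early. For this, a single set $Z\in[X,\Gamma(X)]$ has to certify both that $a$ has enough support in $\Gamma(X)$ and that $X$ contains no attacker of $a$.

Two observations make this possible when $X$ is admissible. First, if $X$ contains attackers of $a$, then the earliest of them in a support ordering is supported by non--attackers of $a$ and has no attacker in $\Gamma(X)$. It is therefore enough that $Z$ omits the attackers of this special kind. Second, the omitted attackers can be derived again from $Z$ in one step, so their support for $a$ is not lost.

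\begin{translation}
\label{tr:afn}
Let $F=(A,R,N)$ be an AFN. For $Z\subseteq A$ put $\widehat Z=Z\cup\{d\in A\mid\varphi_d(Z,Z)\}$ and
\[
\psi_a(Z)=\spt_a(\widehat Z)\land\bigwedge_{b\in R(a)}\Big(b\notin Z\ \lor\ \neg\varphi_b\big(Z\setminus R(a),\widehat Z\big)\Big).
\]
The ADF of $F$ has the arguments $A$ and the following conditions:
\begin{itemize}
\item if $a$ is strongly consistent, $C_a(Z)=\vin$ iff $\varphi_a(Z,Z)$;
\item otherwise, $C_a(Z)=\vin$ iff $\varphi_a(Z,Z)\lor(a\notin Z\land\psi_a(Z))$.
\end{itemize}
\end{translation}

\begin{theorem}
\label{thm:afn}
Translation~\ref{tr:afn} is exact for every AFN $F$. Each of its conditions is given by a formula of size $O(\|F\|^2)$.
\end{theorem}

\begin{example}
In Example~\ref{ex:afn}, $\varphi_b$ is always true and $\psi_a$ reduces to $\neg b$. We obtain $C_a=\neg a\land\neg b$, $C_b=\top$ and $C_c=\neg a$. The set $\{c\}$ no longer discards $a$ and is not aa--admissible, while $\{b,c\}$ is stable.
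\end{example}

The resulting ADF need not be bipolar. Bipolarity can be restored with one auxiliary argument, because $W^{att}$ grows with $W$.

\begin{translation}
\label{tr:afnbip}
Let $F=(A,R,N)$ be an AFN. Its ADF has the arguments $A\cup\{z\}$, where $z$ is new. Writing $W=Z\cap A$:
\begin{itemize}
\item for $a\in A$, $C_a(Z)=\vin$ iff $R(a)\cap W=\emptyset$, $a$ is powerful in $W\cup\{a\}$, and $z\in Z$ implies $R(a)\subseteq W^{att}$;
\item $C_z(Z)=\vin$ iff $z\notin Z$ and $W\cup W^{att}\neq A$.
\end{itemize}
\end{translation}

\begin{theorem}
\label{thm:afnbip}
For every AFN $F$, Translation~\ref{tr:afnbip} yields an exact BADF, in which the aa-- and ca$_2$--semantics coincide. Its conditions have circuits of size $O(|A|\cdot\|F\|)$.
\end{theorem}

\begin{theorem}
\label{thm:afnlow}
There is an AFN with eight arguments that has no exact BADF without auxiliary arguments. Already its strongly coherent, admissible and stable sets cannot be preserved together by such a BADF.
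\end{theorem}

\subsection{Translating Both Frameworks in Linear Size}

If size matters more than the number of arguments, the second set can be stored in self--attacking copies of the arguments.

\begin{translation}
\label{tr:lin}
Let $F$ be an EAFC or AFN with arguments $A$. Its ADF has the arguments $A\cup A^*$, where $A^*=\{a^*\mid a\in A\}$ is a disjoint copy of $A$. Writing $Z_0=Z\cap A$ and $Z_1=Z_0\cup\{a\mid a^*\in Z\}$:
\begin{itemize}
\item $C_a(Z)=\vin$ iff $\varphi_a(Z_0,Z_1)$;
\item $C_{a^*}(Z)=\vin$ iff $a\notin Z$, $a^*\notin Z$ and $\varphi_a(Z_1,Z_0)$.
\end{itemize}
\end{translation}

\begin{theorem}
\label{thm:lin}
Translation~\ref{tr:lin} is exact for every EAFC or AFN $F$. Its conditions are formulas of total size $O(\|F\|)$. If $F$ is an AFN, the result is a BADF.
\end{theorem}

\section{Conclusions}
\label{sec:concl}

Strong consistency is not needed for translating finite AFNs and EAFCs exactly into ADFs. What it provides is that bipolarity and the original set of arguments can be kept together. We do not know whether the circuits in Translations \ref{tr:eafc} and \ref{tr:afnbip} can be avoided, that is, whether one auxiliary argument also suffices with formulas of polynomial size. Our results make no claim about the labeling--based semantics.

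The closest work is Polberg's. She outlines in \cite{polberg16} how inconsistent links can be rerouted through up to $|A|$ new arguments, and develops such normal forms in her thesis \cite{thesis}. As we recall them, the new arguments either enter the extensions or are self--attacking and interfere with stability. The use of self--attacking copies in Translation~\ref{tr:lin} is indebted to that approach.

Alc\^antara, S\'a and Acosta-Guadarrama \cite{alcantara} translate normal logic programs into attack--only ADFs on the same atoms, preserving the semantics based on partial stable models. As an AFN can be read as a logic program, this is a precursor of Theorem~\ref{thm:afn} for the semantics based on complete extensions. However, their construction lists all derivations, of which there can be exponentially many. Moreover, the conflict--free sets of an attack--only ADF are closed under subsets, so they cannot express coherence.

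The predicates $\varphi_a$ follow approximation fixpoint theory. The contrast between $\varphi_a(P,Q)$ and $\varphi_a(Z,Z)$ is that between standard and ultimate approximations \cite{dmt,strass13}, as noted in \cite{polberg16}. Unrolling a fixpoint into a circuit is a standard technique, see e.g.\ \cite{bogaerts}. Finally, Strass \cite{strass15} showed that BADFs realize fewer sets of models than ADFs over a fixed vocabulary, and that linearly many new arguments close this gap. Theorem~\ref{thm:eafclow}(3) shows that exponentially many can be needed when the new arguments must stay out of the models.

\section{Proof Appendix}

\subsection{Background Appendix}

\subsubsection{Proofs for EAFCs and AFNs}

\begin{proof}[Proof of Lemma~\ref{lem:source}]
\emph{EAFCs.} The statement on conflict--freeness restates the definition. Let $X$ be conflict--free. Let $T$ consist of all $(x,y)\in R$ with $x\in X$ such that no $B\subseteq\Gamma(X)$ has $(B,(x,y))\in D$. These pairs are defeats$_X$, since $X\subseteq\Gamma(X)$. Every $y\notin\Gamma(X)$ is the target of such a pair, because $\varphi_y(\Gamma(X),X)$ fails. A set that defense attacks a pair in $T$ has a member outside $\Gamma(X)$, which is therefore a target in $T$. Thus $T$ is a reinstatement set and $A\setminus\Gamma(X)\subseteq X^+$.

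Conversely, let $V$ be the set of targets of any reinstatement set on $X$. By conflict--freeness, $X\subseteq A\setminus V$. If $(x,y)$ is in the reinstatement set, then all sets defense attacking it meet $V$, so $\varphi_y(A\setminus V,X)$ fails. Hence $A\setminus V$ has the closure property that defines $\Gamma(X)$, and $\Gamma(X)\cap V=\emptyset$. This proves $X^+=A\setminus\Gamma(X)$. It follows that $X$ defends $a$ iff every attack on $a$ from $\Gamma(X)$ is defense attacked by a subset of $X$. This is $\varphi_a(X,\Gamma(X))$.

\emph{AFNs.} The initial segments of a support ordering show that all members of $X$ are powerful. Conversely, concatenate sequences witnessing that the members of $X$ are powerful, and keep the first occurrence of each argument. The result is a support ordering.

Let $X$ be strongly coherent. The set $\Gamma(X)$ arises from $X$ by adding arguments one at a time, each supported by those already present and not attacked by $X$. So $\Gamma(X)$ is coherent and not attacked by $X$, whence $\Gamma(X)\cap X^{att}=\emptyset$. If $a\notin X^{att}$, then $a$ lies in a coherent set not attacked by $X$. Induction along a support ordering puts this set inside $\Gamma(X)$. Thus $X^{att}=A\setminus\Gamma(X)$. Finally, as $X$ is coherent, $X\cup\{a\}$ is coherent iff $\spt_a(X)$. This gives the statement on defense.
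\end{proof}

\subsubsection{Proofs for ADFs}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
(1) Given an acyclic ordering, choose for each $x_i$ a minimal decisively in interpretation below $(\{x_1,\dots,x_{i-1}\},S\setminus X)$. The initial segments are then the required evaluations. Conversely, concatenate the evaluations of the members of $X$ and keep the first occurrence of each argument, together with its interpretation. Each $P_x$ consists of earlier arguments and each $Q_x$ misses $X$, so the ordering is acyclic. In particular, pd--acyclic conflict--free sets are conflict--free.

(2) Consider an evaluation with $K\subseteq X$ whose blocking set misses $X$. For each $a_i$ in its sequence, $X\cup P_{a_i}$ lies in $[P_{a_i},S\setminus Q_{a_i}]$ and so satisfies $C_{a_i}$. By induction, all $a_i$ belong to $U(X)$. Hence $S\setminus U(X)$ is contained in both $X^{p+}$ and $X^{a+}$.

For the converse, list $U(X)\setminus X$ as $s_1,\dots,s_r$ so that $C_{s_i}(Z_i)=\vin$ for some $Z_i\in[X,X\cup\{s_1,\dots,s_{i-1}\}]$. Give $s_i$ a minimal decisively in interpretation below $(Z_i,S\setminus Z_i)$. Its false part misses $X$. If $X$ is pd--acyclic conflict--free, append $s_1,\dots,s_r$ to the sequence from (1). The initial segments show that $U(X)\cap X^{a+}=\emptyset$.

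If $X$ is only known to be conflict--free, give each $x\in X$ a minimal decisively in interpretation $(P_x,Q_x)$ below $(X,S\setminus X)$. Start with $K=X$. As long as some member of $K$ lies in no $P_y$ with $y\in K$, delete it. At the end, $K=\bigcup_{y\in K}P_y$. For a deleted $x$, the set $P_x$ contains only members of the final $K$ and arguments deleted after $x$. List the deleted arguments in reverse order and append $s_1,\dots,s_r$. Together with $K$, the initial segments of this sequence provide evaluations for all members of $U(X)$, and their blocking sets miss $X$. Thus $U(X)\cap X^{p+}=\emptyset$.
\end{proof}

By definition, $X^{a+}$ grows with $X$. So if $X\subseteq X'$ are both pd--acyclic conflict--free, then $[X',U(X')]\subseteq[X,U(X)]$, and therefore
\begin{equation}
\label{eq:dec}
\Dec(X)\subseteq\Dec(X').
\end{equation}

\begin{lemma}
\label{lem:grd}
In any ADF, let $H_0=\emptyset$ and $H_{i+1}=\Dec(H_i)$. These sets are aa--admissible and form an increasing sequence. Their union is the acyclic grounded extension.
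\end{lemma}

\begin{proof}
Suppose that $H_i\subseteq H_{i+1}$, as is the case for $i=0$. Then $H_{i+1}\in[H_i,U(H_i)]$. Thus $U(H_i)$ has the closure property that defines $U(H_{i+1})$, and $[H_{i+1},U(H_{i+1})]\subseteq[H_i,U(H_i)]$. This gives $H_{i+1}\subseteq H_{i+2}$. By induction the sequence increases and the intervals are nested, so $H_j\subseteq U(H_i)$ for all $i,j$.

Order $H_j$ by the stage at which its members appear. The condition of a member of $H_{i+1}\setminus H_i$ is $\vin$ on $[H_i,U(H_i)]$, so this ordering is acyclic. Hence every $H_j$ is aa--admissible, and the limit is aa--complete. If $X$ is aa--complete and $H_i\subseteq X$, then $H_{i+1}\subseteq\Dec(X)=X$ by \eqref{eq:dec}. The limit is therefore the least aa--complete set.
\end{proof}

Call two sets \emph{adjacent} if they differ in exactly one argument.

\begin{lemma}
\label{lem:conn}
Let $(S,C)$ be a BADF, $s\in S$, $v\in\{\vin,\vout\}$ and $X,Y\subseteq S$. If $\{Z\in[X,Y]\mid C_s(Z)=v\}$ contains no two adjacent sets, then it has at most one member.
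\end{lemma}

\begin{proof}
Split $Y\setminus X$ into a part $L^+$ whose links to $s$ are supporting and a part $L^-$ whose links to $s$ are attacking. Adding a member of $L^+$ or deleting a member of $L^-$ preserves the value $\vin$. So for $v=\vin$, every member of the family other than $X\cup L^+$ is adjacent to another member. For $v=\vout$, exchange $L^+$ and $L^-$.
\end{proof}

\subsection{Translation Appendix}

\subsubsection{Criteria for exactness}

Fix an EAFC or AFN $F$ with arguments $A$, and an ADF $\ADF=(S,C)$ with $S\supseteq A$. The \emph{basic} sets of $\ADF$ are its conflict--free sets if $F$ is an EAFC, and its pd--acyclic conflict--free sets if $F$ is an AFN. Accordingly, we use the ca$_2$-- or the aa--family. The operators $\Gamma$ and $\Dfd$ refer to $F$, while $U$ and $\Dec$ refer to $\ADF$.

\begin{lemma}
\label{lem:basic}
Suppose that $C_s(Z)=\vout$ whenever $s\in Z\setminus A$. Suppose also that, for $a\in A$ and $Z\subseteq A$, $\varphi_a(Z,Z)$ implies $C_a(Z)=\vin$, and that the converse holds if $a\in Z$. Then $F$ and $\ADF$ have the same basic sets.
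\end{lemma}

\begin{proof}
No conflict--free set of $\ADF$ contains an auxiliary argument. For EAFCs the claim now follows from Lemma~\ref{lem:source}. Let $F$ be an AFN. A support ordering of a strongly coherent set is an acyclic ordering, by monotonicity. Conversely, let $x_1,\dots,x_m$ be an acyclic ordering of $X$. From $C_{x_i}(X)=\vin$ we get $R(x_i)\cap X=\emptyset$. From $C_{x_i}(\{x_1,\dots,x_i\})=\vin$ we get $\spt_{x_i}(\{x_1,\dots,x_{i-1}\})$, since $\spt_{x_i}$ does not depend on $x_i$. So $X$ is strongly coherent.
\end{proof}

\begin{lemma}
\label{lem:crit}
$\ADF$ is exact for $F$ provided that:
\begin{enumerate}
\item[(a)] $F$ and $\ADF$ have the same basic sets;
\item[(b)] $\Dec(X)\subseteq\Dfd(X)$ for every basic $X$;
\item[(c)] for every $X$ admissible in $F$, we have $\Dfd(X)\subseteq\Dec(X)$, and $U(X)=X$ iff $\Gamma(X)=X$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:range} and \ref{lem:source}, a basic $X$ is admissible in $\ADF$ iff $X\subseteq\Dec(X)$, and in $F$ iff $X\subseteq\Dfd(X)$. By (b) and (c) these conditions are equivalent, and they imply $\Dec(X)=\Dfd(X)$. So the admissible, preferred and complete extensions agree.

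A basic $X$ is stable in $F$ iff $\Gamma(X)=X$. It is a model, respectively a stable extension, of $\ADF$ iff $U(X)=X$. Either equality makes $X$ admissible, since $\varphi_a(X,X)$ and $C_a(X)=\vin$ hold for $a\in X$. By (c), the two equalities are equivalent.

For AFNs, the grounded and acyclic grounded extensions are the least members of the same family. For EAFCs, the sets $H_i$ of Lemma~\ref{lem:grd} are conflict--free and satisfy $H_i\subseteq\Dec(H_i)$, so they are admissible in $F$. Hence $H_{i+1}=\Dfd(H_i)$, and $H_i=G_i$ for all $i$.
\end{proof}

The next lemma serves both translations with one auxiliary argument.

\begin{lemma}
\label{lem:one}
Let $S=A\cup\{z\}$, and let $C_z(Z)=\vout$ whenever $z\in Z$. Suppose that $F$ and $\ADF$ have the same basic sets, and that for all basic $X$ and all $a\in A$:
\begin{enumerate}
\item[(i)] $C_z(X)=\vin$ iff $\Gamma(X)\neq X$;
\item[(ii)] $a\in\Dfd(X)\Rightarrow C_a(Z)=\vin\Rightarrow a\in\Gamma(X)$ for all $Z\in[X,\Gamma(X)\cup\{z\}]$;
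\item[(iii)] $C_a(X\cup\{z\})=\vin$ implies $a\in\Dfd(X)$.
\end{enumerate}
Then $\ADF$ is exact for $F$.
\end{lemma}

\begin{proof}
Let $X$ be basic. By (ii), $U(X)\subseteq\Gamma(X)\cup\{z\}$ and $\Dfd(X)\subseteq\Dec(X)$. If $\Gamma(X)=X$, then (i) and (ii) give $U(X)=X$, and so $\Dec(X)\subseteq X\subseteq\Dfd(X)$. Otherwise $z\in U(X)$ by (i). Then $U(X)\neq X$ and $X\cup\{z\}\in[X,U(X)]$. It follows that $z\notin\Dec(X)$ and, by (iii), that $\Dec(X)\subseteq\Dfd(X)$. Now apply Lemma~\ref{lem:crit}.
\end{proof}

\subsubsection{Translations for EAFCs}

\begin{proof}[Proof of Theorem~\ref{thm:eafc}]
The basic sets agree by Lemma~\ref{lem:basic}. Conditions (i) and (iii) of Lemma~\ref{lem:one} hold by construction. For (ii), let $W\in[X,\Gamma(X)]$. By \eqref{eq:mono}, $\varphi_a(\Gamma(X),W)$ implies $a\in\Gamma(X)$. So $\Gamma(X)$ has the closure property that defines $\Gamma(W)$, and $\Gamma(W)\in[X,\Gamma(X)]$. Applying \eqref{eq:mono} to the pairs $(W,W)$ and $(W,\Gamma(W))$ gives (ii).

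The set $\Gamma(W)$ is computed from $W$ in $|A|$ rounds, each of which evaluates all $\varphi_a$ once. This yields the circuits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eafclow}]
(1) In an exact ADF on $\{a,b\}$, the sets $\{b\}$ and $\{a,b\}$ are conflict--free. So $C_b$ is $\vin$ on every set containing $b$, and $\{b\}$ is ca$_2$--admissible. But it is not admissible in the EAFC.

(2) Let $A=\{1,2,3,4\}$ and $R=\{(i,j)\mid i<j\}$. Let $\{l\}$ defense attack $(i,j)$ whenever $l\notin\{i,j\}$. The subsets of $A$ that are not conflict--free are exactly the six two--element sets, no two of which are adjacent. In a BADF with the same conflict--free sets, these six sets form the union of the four families $\{Z\in[\{s\},A]\mid C_s(Z)=\vout\}$, $s\in A$. By Lemma~\ref{lem:conn} each family has at most one member, a contradiction.

(3) Take the arguments $u$, $w$ and $x_i,y_i$ for $1\leq i\leq k$. For each $i$ there are four attacks, each with one defense attack:
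\[
(\{x_i\},(u,x_i)),\quad(\{y_i\},(u,y_i)),\quad(\{y_i\},(x_i,w)),\quad(\{x_i\},(y_i,w)).
\]
By Lemma~\ref{lem:source}, $X$ is stable iff $X=\{a\mid\varphi_a(X,X)\}$. Let $I=[\{u\},A\setminus\{w\}]$ and $X\in I$. For every $a\neq w$ we have $\varphi_a(X,X)$ iff $a\in X$. Moreover, $\varphi_w(X,X)$ holds iff $X$ contains both or neither of $x_i,y_i$ for every $i$. So exactly $2^k$ members of $I$ are not stable, and no two of them are adjacent.

Let $(S,C)$ be a BADF as in the statement. The non--models in $I$ form the union of the $2|S|$ families
\[
\{X\in I\mid s\in X,\ C_s(X)=\vout\},\qquad\{X\in I\mid s\notin X,\ C_s(X)=\vin\}\qquad(s\in S).
\]
Each has at most one member by Lemma~\ref{lem:conn}. Hence $2|S|\geq2^k$.
\end{proof}

\subsubsection{Translations for AFNs}

The next two lemmas refer to Translation~\ref{tr:afn}.

\begin{lemma}
\label{lem:lower}
If $X$ is strongly coherent, then $\Gamma(X)\subseteq U(X)$.
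\end{lemma}

\begin{proof}
Put $Y=U(X)$. It suffices to show that $\varphi_a(Y,X)$ implies $a\in Y$. Suppose that $\varphi_a(Y,X)$ holds and $a\notin Y$. Then $\spt_a(Y)$ holds and $X\subseteq Y\setminus R(a)$. We will find $Z\in[X,Y]$ with $C_a(Z)=\vin$, contradicting the definition of $U(X)$.

If $a$ is strongly consistent, then $Z=Y\setminus R(a)$ satisfies $\varphi_a(Z,Z)$. Otherwise, let
\[
M=\{b\in Y\cap R(a)\mid\varphi_b(Y\setminus R(a),Y)\},\qquad Z=Y\setminus M .
\]
Then $X\subseteq Y\setminus R(a)\subseteq Z\subseteq Y$ and $Z\setminus R(a)=Y\setminus R(a)$. By monotonicity, every $b\in M$ satisfies $\varphi_b(Z,Z)$. Thus $Y\subseteq\widehat Z$, and $\spt_a(\widehat Z)$ holds. If $b\in Z\cap R(a)$, then $b\notin M$, so $\varphi_b(Z\setminus R(a),Y)$ fails. As $Y\subseteq\widehat Z$, also $\varphi_b(Z\setminus R(a),\widehat Z)$ fails. This proves $\psi_a(Z)$. Since $a\notin Z$, we get $C_a(Z)=\vin$.
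\end{proof}

\begin{lemma}
\label{lem:upper}
If $X$ is admissible in $F$, then $U(X)=\Gamma(X)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lower}, it suffices to show that $Z\in[X,\Gamma(X)]$ and $C_a(Z)=\vin$ imply $a\in\Gamma(X)$. By \eqref{eq:mono}, $\widehat Z\subseteq\Gamma(X)$. This settles the case in which $\varphi_a(Z,Z)$ holds, so assume $\psi_a(Z)$. Then $\spt_a(\Gamma(X))$ holds, and it remains to prove $R(a)\cap X=\emptyset$.

Suppose not, and let $b$ be the first member of $R(a)$ in a support ordering of $X$. Its predecessors lie in $X\setminus R(a)$, so $\spt_b(Z\setminus R(a))$ holds. Since $X$ defends $b$, no attacker of $b$ is in $\Gamma(X)$, and hence none is in $\widehat Z$. Thus $b\in Z\cap R(a)$ and $\varphi_b(Z\setminus R(a),\widehat Z)$ holds, contradicting $\psi_a(Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:afn}]
We check the conditions of Lemma~\ref{lem:crit}. Condition (a) follows from Lemma~\ref{lem:basic}.

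For (b), let $X$ be basic and $a\in\Dec(X)$. Then $a\in U(X)$. The sets $X\cup\{a\}$ and $U(X)$ lie in $[X,U(X)]$ and contain $a$, so $\varphi_a(Z,Z)$ holds for both of them. The first gives $\spt_a(X)$, as $\spt_a$ does not depend on $a$. The second gives $R(a)\cap\Gamma(X)=\emptyset$, by Lemma~\ref{lem:lower}. Hence $a\in\Dfd(X)$.

For (c), let $X$ be admissible in $F$. Then $U(X)=\Gamma(X)$ by Lemma~\ref{lem:upper}. By \eqref{eq:mono}, every $a\in\Dfd(X)$ satisfies $\varphi_a(Z,Z)$ on $[X,U(X)]$ and so lies in $\Dec(X)$.

Each statement $d\in\widehat Z$ is a formula of size $O(\|F\|)$. We obtain $\psi_a$ by substituting such formulas into $\spt_a$ and the $\varphi_b$ with $b\in R(a)$, whose total size is $O(\|F\|)$. This gives the size bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:afnbip}]
Being powerful in $W\cup\{a\}$ and belonging to $W^{att}$ are both preserved when $W$ grows. So the links to $a\in A$ from $R(a)\cup\{z\}$ are attacking, and all other links to $a$ are supporting. All links to $z$ are attacking. Thus the ADF is bipolar.

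A conflict--free set of the ADF omits $z$ and is strongly coherent by construction. A support ordering of a strongly coherent set is an acyclic ordering. So the conflict--free, pd--acyclic conflict--free and strongly coherent sets coincide. By Lemma~\ref{lem:range}, so do the aa-- and ca$_2$--semantics.

We now apply Lemma~\ref{lem:one}. Condition (i) holds because $X^{att}=A\setminus\Gamma(X)$. Note that $C_a(Z)=\vin$ always implies $\varphi_a(W,W)$. With \eqref{eq:mono}, this gives the second implication of (ii). For $Z=X\cup\{z\}$ it gives $\spt_a(X)$, which together with $R(a)\subseteq X^{att}$ proves (iii). Finally, let $a\in\Dfd(X)$ and $W\in[X,\Gamma(X)]$. Then $R(a)\cap W=\emptyset$, the argument $a$ is powerful in $X\cup\{a\}$, and $R(a)\subseteq X^{att}\subseteq W^{att}$. This proves the first implication of (ii).

The arguments that are powerful in a set $V$ are found in $|A|$ rounds, by starting from $\emptyset$ and adding the supported members of $V$. If $V$ is the set of arguments not attacked by $W$, the result is $A\setminus W^{att}$. This yields the circuits.
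\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:afnlow}]
Consider the following AFN. Its only inconsistency is that $b$ attacks and supports $a$.
\begin{center}
\begin{tabular}{c|l|l}
argument $x$ & sets $B$ with $BNx$ & attackers of $x$\\ \hline
$g$, $h$ & none & none\\
$b$ & $\{g\}$ & $c$\\
$c$ & $\{g,s\}$ & $b$\\
$e$ & $\{h,c\}$ & $a,t$\\
$s$ & $\{h,c\}$ & $b,e$\\
$t$ & $\{h,b\}$ & $c,e$\\
$a$ & $\{b,t,c\}$, $\{b,t,s\}$ & $b$
\end{tabular}
\end{center}
The sets
\[
E_1=\{g,h,e,b\},\quad E_2=\{g,h,e,c\},\quad E_3=\{g,h,b,t\},\quad E_4=\{g,h,c,s,a\}
\]
are strongly coherent. Each attacks all arguments outside it, except that $E_2$ discards $a$ by attacking $b$, $t$ and $s$. So all four are stable. The set $X=\{g,h,e\}$ is strongly coherent. It is not admissible, because $a$ attacks $e$ and $X$ does not attack the coherent set $\{g,b,a\}$.

Suppose that a BADF on these eight arguments preserves the strongly coherent, admissible and stable sets. We show that $X$ is aa--admissible in it, which is a contradiction.

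\emph{Step 1: the links $(c,e)$, $(c,s)$, $(b,t)$ and $(c,a)$ are supporting.} Each of the lists
\[
(g,c,e),\qquad(g,c,s),\qquad(g,b,t),\qquad(h,s,c,a)
\]
is the only support ordering of a strongly coherent set $V$. Let $y,x$ be its last two entries, in this order, and note that $V\setminus\{y\}$ is not coherent. The set $V$ has an acyclic ordering in the BADF. Its initial segments are pd--acyclic conflict--free and hence coherent, so it is the displayed list. In particular, $C_x(V\setminus\{x\})=C_x(V)=\vin$. If $(y,x)$ were attacking, then also $C_x(V\setminus\{x,y\})=C_x(V\setminus\{y\})=\vin$. Deleting $y$ would then give an acyclic ordering of $V\setminus\{y\}$, which is impossible. By bipolarity, $(y,x)$ is supporting.

\emph{Step 2: the links $(b,s)$, $(b,a)$ and $(c,t)$ are attacking.} Let $(y,x)$ be one of them. Take $E=E_3$ for the first two and $E=E_4$ for the third. The set $(E\setminus\{y\})\cup\{x\}$ is, respectively, $\{g,h,t,s\}$, $\{g,h,t,a\}$ or $\{g,h,t,s,a\}$, and is strongly coherent. An acyclic ordering of it shows that $C_x(E\setminus\{y\})=\vin$. Since $E$ is stable and $x\notin E$, we have $C_x(E)=\vout$. So $(y,x)$ is not supporting, and must be attacking.

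\emph{Step 3: $U(X)\subseteq X\cup\{b,c\}$.} Let $Z\in[X,X\cup\{b,c\}]$. If $C_x(Z)=\vin$ for $x\in\{a,s\}$, then adding $c$ and deleting $b$ gives $C_x(E_2)=\vin$, by Steps 1 and 2. If $C_t(Z)=\vin$, then adding $b$ and deleting $c$ gives $C_t(E_1)=\vin$. Both conclusions contradict stability.

\emph{Step 4: $X\subseteq\Dec(X)$.} As $X$ and $E_1=X\cup\{b\}$ are conflict--free, $C_e$ is $\vin$ on both. Since $(c,e)$ is supporting, $C_e$ is $\vin$ on all of $[X,X\cup\{b,c\}]$. By Step 3, $e\in\Dec(X)$. The set $\{g,h\}$ is admissible in the AFN and thus aa--admissible in the BADF. By \eqref{eq:dec}, $g,h\in\Dec(X)$. Hence $X$ is aa--admissible.
\end{proof}

\subsubsection{The translation of linear size}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
The basic sets agree by Lemma~\ref{lem:basic}. Let $X$ be basic and put $T=\Gamma(X)\setminus X$. We claim that
\[
X\cup T^*\ \subseteq\ U(X)\ \subseteq\ \Gamma(X)\cup T^* .
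\]
List $T$ as $a_1,\dots,a_r$ so that $\varphi_{a_i}(X\cup\{a_1,\dots,a_{i-1}\},X)$ holds for all $i$. Then $C_{a_i^*}(X\cup\{a_1^*,\dots,a_{i-1}^*\})=\vin$, and the first inclusion follows by induction. For the second, let $Z\in[X,\Gamma(X)\cup T^*]$, so that $Z_0,Z_1\in[X,\Gamma(X)]$. By \eqref{eq:mono}, if $C_a(Z)$ or $C_{a^*}(Z)$ is $\vin$, then $a\in\Gamma(X)$. In the latter case also $a\notin X$, so $a\in T$. This proves the claim. In particular, $U(X)=X$ iff $\Gamma(X)=X$.

The second inclusion and \eqref{eq:mono} give $\Dfd(X)\subseteq\Dec(X)$. No $a^*$ is in $\Dec(X)$, since it would then lie in $U(X)$ and we would have $C_{a^*}(U(X))=\vout$. If $a\in\Dec(X)\cap A$, then $C_a(X\cup T^*)=\vin$, which says $\varphi_a(X,\Gamma(X))$. So $\Dec(X)=\Dfd(X)$, and Lemma~\ref{lem:crit} gives exactness.

Each $\varphi_a$ is used twice, with every atom replaced by some $x$ or $x\lor x^*$, so the total size is linear. Finally, let $F$ be an AFN. The condition $C_a$ is $\vout$ whenever a member of $R(a)\cup R(a)^*$ is present, and $C_{a^*}$ is $\vout$ whenever a member of $R(a)\cup\{a,a^*\}$ is present. These links are attacking. All other arguments occur only positively, so their links are supporting.
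\end{proof}

\end{document}
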